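# A separation threshold for controller confidentiality under sensor attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who reads and overwrites the sensors of a stable nonlinear loop can recover the controller's state if one probe makes all states observable from finitely many output derivatives. We ask how far this hypothesis can be weakened towards requiring only that each pair of states be told apart by some probe. Consider noise-free loops that are affine in their $m$ sensor channels over the probing range, have sufficiently regular vector fields, and expose a read-out with $r$ derivatives. If probes of duration $\tau$ separate each pair by $\tau^{r(1+1/m)}\ln^{3r}(1/\tau)$, then one arbitrarily short probe reveals the controller's state exactly. The exponent is sharp. We construct an exponentially stable loop that misses this rate by a polylogarithmic factor, in which no adversary has a smaller worst-case error on the unit ball than the guess zero. For $C^\infty$ loops, every polynomial rate guarantees a breach, and no rate that vanishes faster than all powers does.

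## I. Introduction

Many undetectable sensor attacks require the adversary to know the internal state of the controller. Umsonst and Sandberg [2] determined when this state can be learnt in linear Gaussian loops. For nonlinear loops, Chong [1] showed that a brief manipulation of the sensors, called a probe, yields the state with arbitrary accuracy while the loop stays bounded. That result rests on semiglobal $q$-robust observability (SG$q$-RO), adapted from [3]. It asks for one probe under which every state in a ball is a function of the first $q$ derivatives of the sensor signal and the probe.

SG$q$-RO assumes that a single experiment works for all states. The natural weaker hypothesis is that every two states can be told apart by some probe, which may depend on the pair. For analytic systems, Sussmann's universal input theorem [4] turns pairwise distinguishability into a single experiment; see also [5], [6]. Genericity results for smooth systems are given in [7]. It is known that analyticity cannot simply be dropped, and the analogous gap for automata goes back to Moore [8]. The controllers in [1], however, are only locally Lipschitz. We know of no earlier result that locates where, below analyticity, pairwise distinguishability stops being enough.

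In this paper, we locate this point in terms of the *rate* at which states separate. Suppose the dynamics are sufficiently regular and affine in $m$ sensor channels, and the adversary has a noise-free read-out of smoothness $r$. Suppose also that probes of duration $\tau$ can separate the read-outs of any two states by $\tau^\alpha$. The critical exponent is
$$\alpha^*=r\,(1+1/m).$$
For $\alpha<\alpha^*$, one arbitrarily short probe reveals the controller's state, whatever the state dimension. This covers loops that are not SG$q$-RO for any $q$. For $\alpha>\alpha^*$, there is a controller with $m+1$ states that defeats every adversary, including adaptive ones with unlimited time and amplitude. For a Lipschitz read-out and one sensor, the critical rate is $\tau^2$. For $C^\infty$ loops, affine or not, the dividing line lies between polynomial and flat rates.

Our controller reveals its state only inside a dense family of small holes. Someone who knows the state can steer it into a hole, while someone who does not will usually miss them all. The ratio $1+1/m$ is the Boltzmann–Grad scaling of the Lorentz gas in dimension $m+1$ [9]. We also use random series and net arguments in the manner of [10], and the Chen–Fliess expansion [11].

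Sections II and III give the notation and the problem. Section IV treats fast separation and Section V constructs the counterexample. The two are combined in Section VI, and Section VII concludes. The lemmas are proved in the Appendix.

## II. Preliminaries

We write $|\cdot|$ for the infinity norm. A function is of class $\mathrm{Lip}^k$ if its derivatives of order $k-1$ exist and are locally Lipschitz. Thus $\mathrm{Lip}^1$ means locally Lipschitz, and $C^k\subset\mathrm{Lip}^k$. A positive function $\omega$ is *flat* if $\omega(\tau)=o(\tau^k)$ as $\tau\to0$ for every $k$. The class $\mathcal{KL}$ has its usual meaning, and $L_F$ is the Lie derivative along $F$. Throughout, $\ell:=\ln(1/\tau)$.

## III. Motivation and problem formulation

### A. Plant and controller models

As in [1], the loop is
$$\dot x_p=f_p(x_p,u),\quad y=h(x_p)+a,\qquad \dot x_c=f_c(x_c,y),\quad u=\kappa(x_c,y),\tag{1}$$
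where $y\in\mathbb R^m$, $a$ is the attack signal, and all maps are locally Lipschitz. With $x=(x_p,x_c)$, we write (1) as $\dot x=f(x,y)$. The initial state satisfies $|x(0)|\le\Delta_x$.

**Assumption 1 (Stability).** There are $K_x>\Delta_x$ and $\beta_x\in\mathcal{KL}$ such that $|x(t)|\le\beta_x(|x(0)|,t)$ whenever $a\equiv0$ and $|x(0)|\le K_x$. □

### B. Adversary model and objectives

**Assumption 2 (Adversary).** The adversary knows the maps in (1) and observes $h(x_p)$ exactly. From these observations it causally chooses $a$, hence $y$, and an estimate $\hat x_c$. The attacked loop has a unique solution on $[0,\infty)$ for each initial state. □

A randomised adversary is covered by fixing its random seed. Under Assumption 1, the estimate $\hat x_c=0$ already converges to $x_c$. We therefore study accuracy at a given time, which is what [1, Proposition 2] provides at the end of a probe.

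**Objective 1 (Exact estimation).** $\hat x_c(t)=x_c(t)$ for all $t\ge t^*$. □

**Objective 2 (Stealth).** $|x(t)|\le K_x$ on $[0,t^*]$ and $a=0$ afterwards, so that $|x(t)|\le\beta_x(K_x,t-t^*)$ for $t\ge t^*$. □

We call the loop *breachable* if, for every sufficiently small $t^*>0$, some adversary meets both objectives for all $|x(0)|\le\Delta_x$. The next definition describes the opposite extreme.

**Definition 1.** The loop is *$\varepsilon$-confidential* if the following hold for every adversary, every $x_p(0)$ and every $\Delta\in(0,1]$.

(a) For at least a fraction $1-\varepsilon$ of the cube $|x_c(0)|\le\Delta$, the signals $x_p,y,u$ coincide on $[0,\infty)$ with those produced by $x_c(0)=0$.

(b) For every $t\ge0$, we have $\sup|\hat x_c(t)-x_c(t)|\ge\sup|x_c(t)|$, with both suprema taken over that cube. □

Definition 1 places no stealth constraint on the adversary.

### C. Separation of states

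A *probe* is a measurable signal $y$ with $|y|\le1$. It is *weak* if $|y|\le1/2$. Let $\xi$ denote either $x$ or $x_c$. In both cases, $\xi(t)$ is determined by $\xi(0)$ and $y$.

A continuous function $H(\xi)$ is a *read-out* if any two solutions with the same $y$ and the same $h(x_p)$ on an interval $[0,t]$, $t>0$, have the same $H(\xi)$ there. The sensor map $h$ is always a read-out. So is a control law $\kappa(x_c)$ when the plant's output determines its input.

**Definition 2.** For a pair $z=(\xi,\xi')$ of initial states, let
$$\operatorname{sep}(z,\tau):=\sup|H(\xi(s))-H(\xi'(s))|,$$
where the supremum is over $s\le\tau$ and over weak probes applied to both states. The loop *separates at rate $\omega$* if each pair with $\xi\ne\xi'$ satisfies $\operatorname{sep}(z,\tau)\ge\omega(\tau)$ for all sufficiently small $\tau$. □

Both the probe and the meaning of "sufficiently small" may depend on the pair.

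**Assumption 3 (Regularity of order $r$).** For an integer $r\geq1$, the read-out $H$ is $\mathrm{Lip}^r$, and for $|y|\le1$,
$$\dot\xi=g_0(\xi)+\sum_{i=1}^m y_i\,g_i(\xi),\qquad g_i\in\mathrm{Lip}^{2r-1}.\tag{2}$$
□

For $r=1$, the only smoothness required is local Lipschitz continuity. The two rates of interest are
$$\omega_r^+(\tau):=\big(\tau^{1+1/m}\ell^{3}\big)^r,\qquad \omega_r^-(\tau):=\big(\tau^{1+1/m}\ell^{-17}\big)^r .$$

## IV. The loop separates states quickly

**Proposition 1.** Under Assumptions 1–3, a loop that separates at rate $\omega_r^+$ is breachable. One open-loop probe serves for all small $t^*$. □

Multiply $g_i$ and $H$ by a smooth compactly supported function equal to one for $|\xi|\le K_x+1$. For $|z|\le K_x$ and small $\tau$, this leaves $\operatorname{sep}(z,\tau)$ unchanged. Put
$$G_i(z):=(g_i(\xi),g_i(\xi')),\qquad D(z):=H(\xi)-H(\xi').$$
Pairs then obey $\dot z=G_0(z)+\sum_i y_iG_i(z)$, and all the regularity bounds are global.

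The proof uses two lemmas. The first says that a random probe, drawn without knowledge of the pair, has some chance of separating it.

**Lemma 1 (One round).** There is $c_0>0$ such that, for every small $\tau$, there is a random probe on $[0,\tau]$ with the following property. Write $\omega=\omega_r^+(\tau)$. For every $z$ with $|D(z)|\le\omega/4$ and $\operatorname{sep}(z,\tau)\ge\omega/2$,
$$\mathbb P\Big(\max_{t\le\tau}|D(z(t))|\ge c_0\omega\Big)\ge c_0\tau\ell^2 .$$
□

The second says that repeated rounds deal with a whole compact set of pairs.

**Lemma 2 (Escape).** For $N\ge2$, let
$$E_N:=\{z:\ |z|\le K_x,\ D(z)=0,\ \operatorname{sep}(z,\tau)\ge\omega_r^+(\tau)\text{ for all }\tau\in(0,1/N]\}.$$
Then $E_N$ is compact. For every $T\in(0,1]$, there is a probe under which no solution stays in $E_N$ throughout $[0,T]$. □

*Proof of Proposition 1.* The probes on $[0,1]$ form a complete metric space under the $L^1$ distance. For a nondegenerate closed interval $I\subset[0,1]$ with rational endpoints, let $\mathcal B_{N,I}$ be the set of probes under which some solution stays in $E_N$ throughout $I$.

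This set is closed, by compactness of $E_N$ and continuous dependence of solutions. It has empty interior, because any probe can be overwritten by one from Lemma 2 on an arbitrarily short subinterval of $I$. By Baire's theorem, some probe $y^*$ lies in none of the sets $\mathcal B_{N,I}$.

Let $F^*>0$ bound $|f|$ on $\{|x|\le K_x,\ |y|\le1\}$, and take $t^*\le\min\{1,(K_x-\Delta_x)/F^*\}$. Applying $y^*$ on $[0,t^*]$ and then stopping meets Objective 2.

Suppose two initial states with $\xi\ne\xi'$ produce the same sensor signal on $[0,t^*]$. Then $D(z(t))=0$ on this interval, and $\xi(t)\ne\xi'(t)$ by uniqueness of solutions. By hypothesis, the closed sets $\{t:z(t)\in E_N\}$ cover $[0,t^*]$. By Baire's theorem again, one of them contains a rational interval. This contradicts the choice of $y^*$.

The sensor signal therefore determines $\xi(0)$, and hence $x_c(0)$. A copy of the controller driven by $y$ then meets Objective 1. ∎

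**Remark 1.** A prescribed accuracy $K>0$ survives small noise. The pairs of initial states whose controller states differ by at least $K$ at time $t^*$ form a compact set. On this set, the sensor signals differ in supremum norm by at least some $\delta>0$. Noise smaller than $\delta/2$ cannot confuse such a pair. □

For smooth loops, an elementary Lie derivative argument is available, and affinity in $y$ is not needed.

**Proposition 2.** Let Assumptions 1 and 2 hold, let $f$ and $h$ be $C^\infty$, and take $\xi=x$, $H=h$. If the loop separates at rate $\tau^k$ for some $k$, which may depend on the pair, then it is breachable. □

*Proof.* Choose a probe $y^*$ that takes each rational value $v\in[-1,1]^m$ on a set meeting every interval in positive measure. Such sets can be built from disjoint Cantor sets of positive measure. Let $F_v$ be the vector field for pairs under the constant probe $v$.

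Suppose a smooth function $\psi$ vanishes along a pair trajectory on $[0,t^*]$. Differentiating shows that $L_{F_v}\psi$ vanishes at a dense set of times, hence at all times. Starting from $\psi=D$, induction and continuity in $v$ give
$$L_{F_{v_1}}\cdots L_{F_{v_j}}D(z(0))=0$$
for all $j$ and all $v_1,\dots,v_j\in[-1,1]^m$. Iterating the fundamental theorem of calculus yields $\operatorname{sep}(z(0),\tau)=O(\tau^j)$ for every $j$. The two states must therefore coincide. We conclude as in Proposition 1. ∎

## V. The loop does *NOT* separate states quickly

Let $\mathrm{sat}:\mathbb R^m\to[-1,1]^m$ be smooth, with $\mathrm{sat}(y)=y/2$ for $|y|\le1$. We take an unstable scalar plant with $m$ identical sensors, and a controller with state $x_c=(\theta,\lambda)\in\mathbb R^m\times\mathbb R$:
$$\begin{aligned}
&\dot x_p=x_p+u, && h(x_p)=(x_p,\dots,x_p),\\
&\dot\theta=-2\theta+\lambda\,\mathrm{sat}(y),\quad \dot\lambda=-\lambda, && u=-3y_1+\varphi(x_c).
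\end{aligned}\tag{3}$$

For a given $y$, the controller dynamics are linear in $x_c$. Since $\frac{d}{dt}(e^t\theta)=-e^t\theta+\lambda(0)\,\mathrm{sat}(y)$, we have
$$|x_c(t)|\le e^{-t}|x_c(0)|.\tag{4}$$
Without attack, $\dot x_p=-2x_p+\varphi(x_c)$. The loop is therefore globally exponentially stable if $\varphi$ is globally Lipschitz and $\varphi(0)=0$.

Since $\varphi(x_c)=\dot x_p-x_p+3y_1$, the function $H=\varphi$ is a read-out for $\xi=x_c$. Assumption 3 holds whenever $\varphi\in C^r$.

We now define $\varphi$. Fix $\beta\in\{1,\,1+1/m\}$ and a large integer $j_0$. For $j\ge j_0$, put
$$\rho_j:=2^{-\beta j}j^{-6},\qquad \mathcal C_j:=\big\{c\in2^{-j}\mathbb Z^{m+1}\cup(\rho_j\mathbb Z^m\times\{0\}):\ 1/j\le|c|\le j\big\}.$$
The open cubes of radius $\rho_j$ centred at the points of $\mathcal C_j$ are the *holes* of generation $j$. The second lattice serves the states with $\lambda=0$, which cannot be steered.

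Let $\chi$ be smooth, equal to $1$ for $|x_c|\le1/2$ and to $0$ for $|x_c|\ge1$. Given heights $a_j>0$ and signs $b_{j,c}=\pm1$, set
$$\varphi(x_c):=\sum_{j\ge j_0}a_j\sum_{c\in\mathcal C_j}b_{j,c}\,\chi\Big(\frac{x_c-c}{\rho_j}\Big).\tag{5}$$
This function vanishes outside the holes, and in particular at the origin. Holes of one generation overlap a bounded number of times. Hence $\varphi$ is $C^k$, with derivative bounds independent of the signs, whenever
$$\sum_j a_j\rho_j^{-k}<\infty.\tag{6}$$

The next two lemmas show that the holes suffice to separate all pairs, and yet are rarely found.

**Lemma 3 (All pairs separate).** Suppose (6) holds with $k=1$, and $a_j\ge2^{-j^2}$ for large $j$. Let $t_j:=j^42^{-j}$. The signs can be chosen so that every pair $z$ of distinct controller states satisfies $\operatorname{sep}(z,t_j)\ge a_j/2$ for all large $j$. □

**Lemma 4 (Most trajectories miss all holes).** Let $\beta=1+1/m$, $\varepsilon\in(0,1)$ and $M=2/\varepsilon$. For $j_0$ large enough, the following holds for every measurable $y:[0,\infty)\to\mathbb R^m$ and every $0<|\lambda_0|\le1$. The set of $p_0\in[-M,M]^m$ for which the solution from $x_c(0)=(\lambda_0p_0,\lambda_0)$ ever enters a hole has measure at most $\varepsilon/2$. □

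**Proposition 3.** With $\beta$ and $j_0$ as in Lemma 4, and with (6) holding for $k=1$, the loop (3), (5) is $\varepsilon$-confidential for any choice of signs. □

*Proof.* Fix an adversary and $x_p(0)$. Let $y^0$ be the signal the adversary sends when $x_c(0)=0$. In that run, $x_c\equiv0$.

Call an initial controller state *silent* if its trajectory under $y^0$ enters no hole. For a silent state, $\varphi(x_c(t))\equiv0$, so the signals $x_p,y^0,u$ of the zero run also solve the attacked loop. By uniqueness, they are its solution. The adversary thus produces the same estimate for all silent states.

Consider a slice of the cube $|x_c(0)|\le\Delta$ on which $\lambda_0$ is fixed and $|\lambda_0|\ge\Delta/M$. On this slice, $|p_0|\le M$. By Lemma 4, the non-silent fraction of the slice is at most
$$\frac{\varepsilon}{2}\cdot\frac{|\lambda_0|^m}{(2\Delta)^m}\le\frac\varepsilon2.$$
The remaining slices make up a fraction $1/M=\varepsilon/2$ of the cube. This proves (a).

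Both slices $\lambda_0=\pm\Delta$ contain silent states. At time $t$, two such states differ by $2\Delta e^{-t}$ in their last coordinate. One of them is therefore estimated with error at least $\Delta e^{-t}$. Together with (4), this proves (b). ∎

## VI. Main result

**Theorem 1.** Let $m,r\ge1$ be integers and let $\varepsilon\in(0,1)$. Adversaries are as in Assumption 2.

1. Every loop that satisfies Assumptions 1 and 3 and separates at rate $\omega_r^+$ is breachable. Some of these loops are not SG$q$-RO for any $q$.
2. There is a globally exponentially stable loop, with a scalar linear plant and $m+1$ controller states, that satisfies Assumption 3, separates at rate $\omega_r^-$, and is $\varepsilon$-confidential.
3. Consider $C^\infty$ loops satisfying Assumption 1, with $\xi=x$ and $H=h$. Separation at any polynomial rate implies breachability. For every flat $\omega$, some globally exponentially stable loop of this kind separates at rate $\omega$ and is $\varepsilon$-confidential. □

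*Proof.* The claims of breachability are Propositions 1 and 2. All the examples have the form (3), (5), with signs from Lemma 3.

*Item 2.* Take $a_j=\rho_j^r/j^2$, so that $\varphi\in C^r$ by (6). For small $\tau$, choose the large index $j$ with $t_j\le\tau<t_{j-1}$. Then $2^{-j}\ge\tau/(2j^4)$ and $j\le2\ell$. Since $\beta\le2$, each pair satisfies
$$\operatorname{sep}(z,\tau)\ge\frac{a_j}{2}\ge\Big(\frac{\tau^\beta}{8j^{16}}\Big)^r\ge\big(\tau^\beta\ell^{-17}\big)^r\tag{7}$$
for all small $\tau$. With $\beta=1+1/m$, this is the rate $\omega_r^-$, and Proposition 3 applies.

*The example in item 1.* Keep $a_j=\rho_j^r/j^2$ but take $\beta=1$. By (7), the loop separates at rate $\omega_r^+$. The volumes of the generations of holes are summable. For large $j_0$, their union has volume at most $e^{-(2m+1)}$.

Fix any continuous signal $y^*$. The controller's flow has determinant $e^{-(2m+1)t}$. At any given time $t\le1$, the initial states that lie in a hole thus have volume at most $1$, while the cube $|x_c(0)|\le1$ has volume $2^{m+1}$. By Fatou's lemma, some nonzero $x_c(0)$ in this cube satisfies $\varphi(x_c(1/k))=0$ for infinitely many integers $k$.

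Let $e$ be the difference between the plant trajectories starting from $(0,x_c(0))$ and from $(0,0)$. Then $e(0)=0$, and $\dot e-e=\varphi(x_c)$ has zeros accumulating at $t=0$. If both sensor signals have $q$ derivatives, Taylor's theorem gives $e^{(i)}(0)=0$ for all $i\le q$. The state at $t=0$ is then not a function of these derivatives, so SG$q$-RO fails.

*The example in item 3.* Put $\omega_1(\tau):=\omega(2\tau)^{1/3}$, which is flat. Take $\beta=1+1/m$ and
$$a_j:=\max\Big\{2^{-j^2},\ 2\sup_{\tau\le t_{j-1}}\omega_1(\tau)\Big\}.$$
Then (6) holds for every $k$, so the loop is $C^\infty$. It is $\varepsilon$-confidential by Proposition 3. By Lemma 3, it separates at rate $\omega_1$ for the read-out $\varphi$.

It remains to pass from $\varphi$ to $h$. Pairs with $x_p\ne x_p'$ are already separated at time zero. For any other distinct pair, some weak probe makes $|\varphi(x_c)-\varphi(x_c')|\ge\omega_1(\tau)/2$ at a time $s\le\tau$. Extend this probe by zero. The difference is Lipschitz in time, so it keeps its sign and has modulus at least $\omega_1(\tau)/4$ for a further time $c\,\omega_1(\tau)\le\tau$. Here $c>0$ depends on the pair.

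The difference $e=x_p-x_p'$ satisfies $\dot e-e=\varphi(x_c)-\varphi(x_c')$. Integrating over this interval gives, for small $\tau$,
$$\max_{t\le2\tau}|e(t)|\ge\frac{c}{12}\,\omega_1(\tau)^2\ge\omega(2\tau).$$
∎

**Remark 2.** Item 2 is consistent with the passive convergence result [1, Proposition 1]. A copy of the controller converges to $x_c$ at rate $e^{-t}$, as does the guess zero. No probing improves on this in the worst case, although any two controller states can be told apart in arbitrarily short time. By Definition 1(a), the actuator signal is equally uninformative for most initial states. □

## VII. Conclusion and future work

For noise-free loops satisfying Assumption 3, robust observability can be replaced by pairwise separation at any power rate with exponent below $r(1+1/m)$. It cannot be replaced by separation at any larger exponent. For smooth loops, polynomial rates suffice and flat rates do not.

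Our bounds leave a polylogarithmic gap, which contains the pure critical power. For finite $r$, our example measures separation in the control law, which the adversary computes from the sensor signal and its derivative. We have not determined the threshold when the read-out must be the sensor itself, or when the dependence on $y$ is not affine. Finally, the probe in Proposition 1 comes from an existence argument, and an explicit construction would be of interest.

## Appendix

### A. Proof of Lemma 1

*Step 1: a finite set of patterns.* Work in the algebra of noncommutative polynomials in $X_0,\dots,X_m$, modulo terms of degree at least $2r$. Let $S(s;y)$ solve
$$\dot S=S\Big(X_0+\sum_i y_iX_i\Big),\qquad S(0)=1.$$
Its coefficients are the iterated integrals of $(1,y)$.

Let $V$ be the span of the elements $S(1;\zeta)$, where $\zeta$ ranges over the weak step functions on $[0,1]$ with mean zero. Choose $\zeta_1,\dots,\zeta_J$ that give a basis of $V$, and extend them by zero beyond $t=1$.

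We claim that there is $C_0=C_0(m,r)$ with the following property. If $y^\circ$ is a weak probe with mean $\bar y$ on $[0,s]$, and $s/2<\sigma\le s$, then
$$S(s;y^\circ)=\sum_{l=1}^J\mu_l\,S\big(s;\bar y+\zeta_l(\cdot/\sigma)\big),\qquad\sum_l|\mu_l|\le C_0.\tag{8}$$

To prove this, consider a finite product
$$\prod_k\exp\Big(d_kX_0+\sum_i\eta_{k,i}X_i\Big)$$
on the affine space $\sum_kd_k=1$, $\sum_k\eta_k=0$. The product is polynomial in $(d,\eta)$. It lies in $V$ on the nonempty relatively open set where $|\eta_k|<d_k/2$ for all $k$. It therefore lies in $V$ on the whole affine space, including where some $d_k$ are negative.

Put $s'=s/\sigma\in[1,2)$ and $w(t)=y^\circ(\sigma t)-\bar y$. Approximating $w$ by step functions of mean zero on $[0,s']$ shows that
$$S(s';w)\exp\big((1-s')X_0\big)\in V.$$
This element is bounded in terms of $m$ and $r$, so its coordinates $\mu_l$ in the chosen basis are bounded too. Multiplying on the right by $\exp((s'-1)X_0)$ gives $S(s';w)=\sum_l\mu_lS(s';\zeta_l)$. The algebra homomorphism
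$$X_0\mapsto\sigma\Big(X_0+\sum_i\bar y_iX_i\Big),\qquad X_i\mapsto\sigma X_i\quad(i\ge1)$$
turns this identity into (8).

*Step 2: the random probe.* Draw independently and uniformly
$$v\in[-\tfrac12,\tfrac12]^m,\qquad l\in\{1,\dots,J\},\qquad\sigma\in\{2^{-i}\tau:\ 0\le i\le\lceil2r\log_2(1/\tau)\rceil\},$$
and set $y(t)=v+\zeta_l(t/\sigma)$. The law of $y$ does not depend on $z$. All constants below are independent of $z$ and $\tau$.

By hypothesis, there are a weak probe $y^\circ$, a time $s\le\tau$ and a component $D_1$ of $D$ such that
$$|D_1(z^\circ)|\ge\omega/3,\qquad z^\circ:=z(s;y^\circ).$$
Since $|D(z)|\le\omega/4$ and $D$ is Lipschitz along solutions, $s$ is at least a constant multiple of $\omega$. As $\tau^{2r}=o(\omega)$, we have $s\ge\tau^{2r}$ for small $\tau$. One of the $O(\ell)$ possible values of $\sigma$ therefore satisfies $s/2<\sigma\le s$. Condition on this value.

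*Step 3: arriving near $z^\circ$.* Let $\rho=\gamma\,\omega^{1/r}$, where the constant $\gamma\in(0,1)$ is fixed below. For small $\tau$, we have $\tau^2\le\rho\le\tau$. With $\bar y$ the mean of $y^\circ$ on $[0,s]$, the box
$$Q:=\{v\in[-\tfrac12,\tfrac12]^m:\ |v-\bar y|\le\rho/\tau\}$$
contains $\bar y$. Its volume is at least $(\rho/\tau)^m=\gamma^m\tau\ell^{3m}$.

Every probe satisfies
$$z(s)=z+sG_0(z)+\sum_i G_i(z)\int_0^sy_i\,dt+O(s^2).$$
The random probe has mean $v$ on $[0,s]$. Hence $|z(s;y)-z^\circ|=O(\rho)$ for $v\in Q$.

*Step 4: observing a difference.* Let $P$ be the Taylor polynomial of $D_1$ at $z^\circ$, of degree $r-1$. For $v\in Q$,
$$|D_1(z(s;y))-P(z(s;y))|\le C_1\rho^r=C_1\gamma^r\omega,\tag{9}$$
where $C_1$ does not depend on $\gamma$.

The iterated Lie derivatives of $P$ along $G_0,\dots,G_m$ of order at most $2r-1$ are Lipschitz near $z^\circ$, with uniform constants. The truncated Chen–Fliess expansion, obtained by iterating the fundamental theorem of calculus, thus gives a linear functional $\mathcal L$ such that
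$$P(z(s;y))=\mathcal L(S(s;y))+O(\tau^{2r})\tag{10}$$
for all probes. In particular, $|\mathcal L(S(s;y^\circ))|\ge\omega/4$ for small $\tau$.

By (8), there is an index $l$ for which the polynomial
$$R(v):=\mathcal L\big(S(s;v+\zeta_l(\cdot/\sigma))\big)$$
satisfies $|R(\bar y)|\ge\omega/(4C_0)$. Its degree is below $2r$. After mapping $Q$ affinely onto the unit cube, equivalence of norms bounds the gradient of $R$ by a constant times $\max_Q|R|$. Hence $|R|\ge\omega/(8C_0)$ on a fraction of $Q$ that is bounded below in terms of $m$ and $r$.

Fix $\gamma$ with $C_1\gamma^r\le1/(32C_0)$. For this $l$, these $v$ and small $\tau$, (9) and (10) give
$$|D_1(z(s;y))|\ge\omega/(16C_0).$$
The probability of drawing such $\sigma$, $l$ and $v$ is at least a constant times $\ell^{-1}\tau\ell^{3m}\ge\tau\ell^2$. ∎

### B. Proof of Lemma 2

By Gronwall's inequality, the flows on $[0,1]$ are $\Gamma$-Lipschitz in the initial state, with $\Gamma$ independent of the probe. Thus $D$ and $\operatorname{sep}(\cdot,\tau)$ are Lipschitz, uniformly in $\tau\le1$. In particular, $E_N$ is compact.

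Let $\tau\le1/N$ be small and write $\omega=\omega_r^+(\tau)$. Let $E'$ be the closed $c_1\omega$-neighbourhood of $E_N$. For a small enough constant $c_1>0$, every point of $E'$ satisfies the hypotheses of Lemma 1 and also $|D|<c_0\omega$.

Concatenate $\lfloor T/\tau\rfloor$ independent rounds from Lemma 1, and pad with zero up to time $T$. Conditionally on the past, a round that starts in $E'$ leaves $E'$ with probability at least $c_0\tau\ell^2$. A given initial pair therefore stays in $E'$ throughout with probability at most
$$(1-c_0\tau\ell^2)^{\lfloor T/\tau\rfloor}\le e^{-c_0T\ell^2/2}.$$

The set $E_N$ has a net of mesh $c_1\omega/\Gamma$ with $e^{O(\ell)}$ points. For small $\tau$, the union bound gives one probe that drives every net point out of $E'$ at some time. If a solution stayed in $E_N$ under this probe, the solution from its nearest net point would stay in $E'$. Hence no solution stays in $E_N$. ∎

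### C. Proof of Lemma 3

Choose the signs independently and uniformly. Let $\mathcal P_N$ be the compact set of pairs $(x_c,x_c')$ with
$$|x_c|,|x_c'|\le N,\qquad |x_c-x_c'|\ge1/N,$$
for which $x_c=(\theta,\lambda)$ satisfies either $|\lambda|\ge1/N$, or $\lambda=0$ and $|\theta|\ge1/N$. Every distinct pair, ordered so that $x_c\ne0$, lies in some $\mathcal P_N$. Fix $N$, and let $j$ be large in terms of $N$.

*Reaching many holes.* We claim that weak probes steer $x_c$, in time at most $t_j$, to each of $j^3$ points $w_i$ with two properties. The points are pairwise at least $2^{-j}$ apart, and each lies within $\rho_j/2$ of a centre $c_i\in\mathcal C_j$.

Suppose first that $|\lambda|\ge1/N$. A constant weak probe $v$ gives
$$\lambda(s)=\lambda e^{-s},\qquad\theta(s)=e^{-2s}\theta+\tfrac12\lambda(e^{-s}-e^{-2s})\,v.$$
As $s$ ranges over $[t_j/2,t_j]$, the value $\lambda(s)$ sweeps an interval of length at least $t_j/(4N)$. This interval contains $j^3$ multiples of $2^{-j}$. At each of the corresponding times, varying $v$ makes $\theta(s)$ fill a cube of side at least $t_j/(8N)\ge2^{-j}$. We thus reach $j^3$ distinct points of $2^{-j}\mathbb Z^{m+1}$.

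If $\lambda=0$, then $\theta(s)=e^{-2s}\theta$ traverses a segment of length at least $t_j/N$. Choose $j^3$ points on it spaced $2^{-j}$ apart. Each is within $\rho_j/2$ of $\rho_j\mathbb Z^m\times\{0\}$.

In both cases, the centres have norm in $[1/(2N),2N]\subset[1/j,j]$. This proves the claim.

*One pair.* Let $w_i'$ be the point reached from $x_c'$ with the same probe and time as $w_i$. For large $j$, the hole of generation $j$ at $c_i$ contains $w_i$, no other $w_k$, and none of the $w_k'$. Therefore
$$\varphi(w_i)-\varphi(w_i')=a_jb_{j,c_i}+Z_i,$$
where $Z_i$ involves none of the $j^3$ signs $b_{j,c_k}$.

Conditionally on all other signs, these differences are independent. Each has modulus at least $a_j$ with probability at least $1/2$. Hence
$$\mathbb P\big(\operatorname{sep}(z,t_j)<a_j\big)\le2^{-j^3}\qquad\text{for each }z\in\mathcal P_N.$$

*All pairs.* Let $L$ be a Lipschitz constant of $\varphi$ that is valid for all signs. By (4) and linearity, $\operatorname{sep}(\cdot,t_j)$ is $2L$-Lipschitz. Since $a_j\ge2^{-j^2}$, the set $\mathcal P_N$ has a net of mesh $a_j/(4L)$ with $2^{O(j^2)}$ points.

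The probability that $\operatorname{sep}(\cdot,t_j)<a_j/2$ somewhere on $\mathcal P_N$ is thus at most $2^{O(j^2)-j^3}$, which is summable in $j$. Applying the Borel–Cantelli lemma for each $N$ shows that almost every choice of signs works. ∎

### D. Proof of Lemma 4

The ratio $p=\theta/\lambda$ obeys $\dot p=-p+\mathrm{sat}(y)$. Hence $|p|\le M$ at all times, and along each solution
$$|x_c|\le M|\lambda|,\qquad |d\theta/d\lambda|\le3M.$$
A solution that is in a hole of generation $j$ at time $t$ has $|x_c(t)|\ge1/(2j)$. Therefore
$$|\lambda(t)|\ge\frac1{2jM},\qquad e^t\le2jM.\tag{11}$$
For large $j_0$, this rules out the holes centred on $\lambda=0$. At most $(3j2^j)^{m+1}$ holes of generation $j$ remain.

Suppose the solutions from $p_0$ and $p_0'$ visit the same hole of generation $j$, at times $t$ and $t'$. They share the function $\lambda(\cdot)$, and $|\lambda(t)-\lambda(t')|\le2\rho_j$. Comparing both solutions at time $t$ gives
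$$|\theta(t)-\theta'(t)|\le2\rho_j+6M\rho_j\le8M\rho_j.$$
Since $p(t)-p'(t)=e^{-t}(p_0-p_0')$, it follows from (11) that
$$|p_0-p_0'|\le32M^3j^2\rho_j.$$

This bounds the diameter of the set of $p_0$ whose solution visits a given hole. With $\rho_j=2^{-j(1+1/m)}j^{-6}$, the total measure is at most
$$\sum_{j\ge j_0}(3j2^j)^{m+1}(32M^3j^2\rho_j)^m=3^{m+1}(32M^3)^m\sum_{j\ge j_0}j^{1-3m}.$$
The series converges and does not depend on $y$ or $\lambda_0$. The right-hand side is at most $\varepsilon/2$ for large $j_0$. ∎
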